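# Policy Evaluation from Human Preferences Is at Most Quadratically Harder than from Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) from human preferences is known to be sample-efficient when the reward class is small enough to be learned. We determine what holds for arbitrary classes. If $n$ noisy numeric rewards suffice to evaluate a policy under a coverage condition, then $O(n^2)$ passively collected preferences suffice, at the cost of constant factors in accuracy and coverage. The theorem assumes no smoothness, dimension or entropy bound, and the query distribution may be unknown. The exponent $2$ cannot be lowered, even for linear rewards in a contextual bandit with known uniform queries. So preferences are not as efficient as rewards in general, and their worst-case price is a squaring of the sample size. The same overhead holds for pessimistic policy learning. For convex reward classes and known dynamics, an explicit weighted likelihood estimator attains it.

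## 1 Introduction

In reinforcement learning from human feedback (RLHF), the learner sees which of several options a rater picks and never sees the reward. The usual remedy is to fit a reward model and pass it to a reward-based algorithm. Li, Ji, Chen and Wang (2024) analyze this pipeline for OPE with deep networks. They conclude that preferences can be as sample-efficient as observed rewards, provided the reward is smooth and low-dimensional.

Their argument bounds the error of the whole reward function. A policy value is a single number, and it can often be estimated long before the reward can, or when the reward cannot be learned at all. This leaves the general question open:

> If $n$ numeric rewards are enough to evaluate a policy, how many preferences are enough?

There are three obstacles. (i) Each offline query is answered once, so the nonlinear choice model cannot be inverted query by query. (ii) For an arbitrary class, no accurate reward model is available to linearize around. (iii) The numeric estimator is a black box, and may rely on linear relations among rewards that the choice model destroys. It is not obvious that any bound in terms of $n$ exists.

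**Our results.** We work in the preference model of Li et al. (2024).

- **Quadratic overhead always suffices** (Theorem 4.3). Take any family of MDPs and any reward-based guarantee that survives a fourfold loss of coverage. If it uses $n$ rewards per step, then about $Hn^2$ preferences per step give the same accuracy up to a factor of $3$. Guarantees for simultaneous evaluation and pessimistic policy learning transfer as well (Theorem 4.4).
- **An explicit estimator** has quadratic overhead for every convex reward class and every query distribution, when the dynamics are known (Theorem 4.5).
- **The exponent is optimal** (Theorem 4.6). For every $\zeta>0$, some linear reward classes need $n^{2-\zeta}$ preferences. If the reward-based guarantee holds for only one exactly known query distribution, no bound in terms of $n$ is possible.

### 1.1 Related Work

**Preferences versus rewards.** Shah et al. (2016) compare ordinal and cardinal measurements for estimating a finite score vector. Zhu et al. (2023), Zhan et al. (2024) and Li et al. (2024) give offline guarantees that depend on the dimension or entropy of the reward class. The closest general reduction is that of Wang, Liu and Jin (2023). It chooses its queries online, and its overhead depends on the eluder dimension of the reward class. If a query can be repeated, a Bernoulli factory (Nacu and Peres, 2005) turns its answers into a numeric reward. We know of no earlier bound for passive, singly answered queries that is free of the reward class.

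**Estimating functionals.** Bhargava et al. (2024) and Frauen et al. (2026) study evaluation from logged preferences. Plug-in estimators in logistic and related models meet a barrier that is quadratic in the *dimension*, which debiasing can weaken (Jun et al., 2021; Lin et al., 2024; Chang and Kuchibhotla, 2026). Our lower bound is quadratic in the numeric sample size and applies to every estimator.

**Origins of our tools.** Treating a secant slope as a weight is standard for logistic models (see Jun et al., 2021). Hiding two hypotheses by adding contamination is standard in robust statistics (see Chen, Gao and Ren, 2018). Lemma A.1 follows the principle that subsampling makes an adaptive adversary look oblivious (Blanc et al., 2022; Blanc and Valiant, 2025). Algorithm 2 combines minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021) with a reweighted pilot fit (compare Mou, Wainwright and Bartlett, 2022). Our lower bound is an incidental-parameter problem (Neyman and Scott, 1948; Chamberlain, 2010), analyzed by matching collision statistics (Raskhodnikova et al., 2009).

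**Notation.** Let $\sigma(u)=1/(1+e^{-u})$ and $m_0=\sigma'(1)\in(0.196,0.197)$, so that $m_0\le\sigma'\le 1/4$ on $[0,1]$. We write $I(\cdot\,;\cdot)$ for mutual information in nats and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes absolute constants.

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider MDPs with horizon $H$, state-action space $\mathcal X$ and rewards $r_h:\mathcal X\to[0,1]$. A policy $\pi$ has state-action distribution $q_h^\pi$ at step $h$ and value
$$v^\pi=\sum_{h=1}^H\int r_h\,dq_h^\pi\in[0,H].$$

### 2.2 Instances and Models

An *instance* $\theta$ consists of an MDP, query distributions $\eta_1,\dots,\eta_H$ on $\mathcal X$, and the law of a transition dataset $\mathcal D$. The form of $\mathcal D$ is unrestricted. A *model* $\mathcal M$ is any set of instances. It may encode a network class, a manifold, Bellman completeness, or any relation between rewards and dynamics. The learner knows $\mathcal M$ but not $\theta$.

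### 2.3 Coverage

For a function class $\mathcal Q$, the restricted $\chi^2$-divergence (Duan, Jia and Wang, 2020) and the coverage coefficient of Li et al. (2024) are given by
$$1+\chi^2_{\mathcal Q}(q,\eta)=\sup_{f\in\mathcal Q}\frac{(\int f\,dq)^2}{\int f^2\,d\eta},\qquad \kappa(\eta)=\sum_{h=1}^H\sqrt{1+\chi^2_{\mathcal Q}(q_h^\pi,\eta_h)}.$$
Directly from the definition,
$$\eta_h'\ge\eta_h/4\ \text{ for all }h\quad\Longrightarrow\quad\kappa(\eta')\le2\kappa(\eta).\tag{1}$$

## 3 Preference-Based Evaluation

At each step there are $K_{HF}$ queries. All queries are independent of each other and of $\mathcal D$.

**Assumption 3.1 (Reference pair).** Each step has a known pair $x_h^f\in\mathcal X$ with $r_h(x_h^f)=0$.

**Assumption 3.2 (Choice model).** A query at step $h$ shows $x_h^f$ and two independent draws $x,x'\sim\eta_h$. The rater picks one of the three with probability proportional to $\exp r_h(\cdot)$.

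We reduce a query to one observation $O$. It equals $(x,+1)$ if $x$ is picked, $(x,-1)$ if $x_h^f$ is picked, and $\bot$ if $x'$ is picked. Away from $\bot$, its law is
$$P_h(dx,y)=\mu_h(dx)\,\sigma(y\,r_h(x)),\qquad\mu_h=\beta_h\eta_h,\tag{2}$$
where
$$\beta_h(x)=\int\frac{1+e^{r_h(x)}}{1+e^{r_h(x)}+e^{r_h(x')}}\,\eta_h(dx')\ge\frac2{2+e}>\frac25.$$

Our first algorithm applies to every model.

> **Algorithm 1 (Evaluation by posterior sampling).** Input: a finitely supported prior on $\mathcal M$.
> 1. Draw an instance $\theta'$ from the posterior given $\mathcal D$ and the queries.
> 2. Output the value of $\pi$ in $\theta'$.

We bound its Bayes risk for every such prior. The minimax theorem then gives one estimator with the same bound at every instance.

Our second algorithm is for known $q_h^\pi$ and known convex classes $\mathcal R_h\ni r_h$ of functions into $[0,1]$. It treats each step separately, so we drop $h$. Let $\mathcal F=\mathcal R-\mathcal R$. For points $x_i$, weights $w_i$ and independent random signs $\xi_i$, put
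$$\operatorname{bias}(w)=\sup_{f\in\mathcal F}\Big|\int f\,dq^\pi-\sum_iw_if(x_i)\Big|,\qquad\operatorname{Rad}(w)=\mathbb E_\xi\sup_{f\in\mathcal F}\sum_i\xi_iw_if(x_i).$$
We assume that suprema are measurable and extrema are attained, as they are when $\mathcal R$ is compact in the supremum norm.

> **Algorithm 2 (Balanced likelihood).** Input: the observations $(x_i,y_i)\ne\bot$ of one step. Put $Y_i=(1+y_i)/2$.
> 1. Let $w$ minimize $\Psi(w)=\operatorname{bias}(w)+\|w\|_2+\operatorname{Rad}(w)$.
> 2. Let $\hat r\in\mathcal R$ maximize $\sum_i|w_i|\log\sigma(y_i\hat r(x_i))$.
> 3. Output $\displaystyle\int\hat r\,dq^\pi+\sum_iw_i\,\frac{Y_i-\sigma(\hat r(x_i))}{\sigma'(\hat r(x_i))}$.

The estimate of $v^\pi$ is the sum of the $H$ outputs. Both optimization problems are convex, and neither uses $\eta$.

## 4 Main Results

We need one regularity condition, used only in the minimax theorem.

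**Assumption 4.1 (Domination).** The laws of the transition and preference data, over $\theta\in\mathcal M$, have a common dominating $\sigma$-finite measure.

This holds, for example, when the model is countable or the data take countably many values. Next we define the benchmark.

**Definition 4.2 (Robust reward-based procedure).** Fix $B>1$. A reward-based procedure receives $\mathcal D$ and, for each step, $n$ independent pairs $(x,R)$ with
$$x\sim\eta'_h,\qquad R\in\{-B,B\},\qquad\mathbb E[R\mid x]=r_h(x).$$
It meets a goal *robustly with confidence $1-\delta$* if it does so with probability at least $1-\delta$ for every $\theta\in\mathcal M$ and all distributions $\eta_h'\ge\eta_h/4$. These distributions may be chosen at random after $\mathcal D$ is seen.

Any guarantee for noisy rewards bounded by $B$ covers this two-point noise. By (1), a guarantee for all query distributions with coverage $2\kappa$ is robust for every model with coverage $\kappa$. Remark A.2 treats procedures that need $\eta'$ to be fixed in advance.

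**Theorem 4.3 (Quadratic overhead).** Let Assumptions 3.1, 3.2 and 4.1 hold. Let $0<\epsilon\le H$ and $L=\lceil6/(B-1)\rceil$. Suppose a reward-based procedure with $n$ rewards per step estimates $v^\pi$ within $\epsilon$, robustly with confidence $1-\delta$. Then some estimator $\hat v$, based on $\mathcal D$ and the preferences alone, satisfies
$$\sup_{\theta\in\mathcal M}\mathbb P_\theta\big(|\hat v-v^\pi|>3\epsilon\big)\le2\delta+12L\sqrt{\frac{n\,(Hn+\log(4H/\epsilon))}{K_{HF}}}.$$
Algorithm 1 satisfies the same bound on average under its prior.

*Proof.* See Appendix A.

For fixed $B$ and $\delta$, and $n\ge\log(4H/\epsilon)$, it is therefore enough to have
$$K_{HF}=O(Hn^2).$$
The constant does not depend on the model, and no extra transition data are needed.

**Theorem 4.4 (Many policies).** Let Assumptions 3.1, 3.2 and 4.1 hold. Let $B\ge7$, let $\Pi$ be a finite policy class of any size, and put $\delta'=2\delta+12n\sqrt{H/K_{HF}}$. Consider a reward-based procedure with $n$ rewards per step that outputs numbers $(u_\pi)_{\pi\in\Pi}$.

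(i) Suppose $\max_\pi|u_\pi-v^\pi|\le\epsilon$, robustly with confidence $1-\delta$. Then some preference-based estimator evaluates all of $\Pi$ within $2\epsilon$, with probability at least $1-\delta'$ at every instance.

(ii) Let $\pi_\theta$ be a best policy in $\Pi$ for $\theta$. Suppose that $u_\pi\le v^\pi$ for all $\pi$ and $u_{\pi_\theta}\ge v^{\pi_\theta}-\epsilon$, robustly with confidence $1-\delta$. Then some preference-based learner returns a policy with value at least $v^{\pi_\theta}-2\epsilon$, with probability at least $1-\delta'$ at every instance.

*Proof.* See Appendix A.

For convex classes, define at each step
$$\epsilon_{h,n}^2=\mathbb E\min_{w\in\mathbb R^n}\big\{\operatorname{bias}(w)^2+\|w\|_2^2\big\},\qquad x_1,\dots,x_n\ \text{i.i.d. from }\eta_h.$$
This measures the best accuracy available from numeric rewards. With standard Gaussian noise at the points $x_i$, the best affine estimator with weights $w$ has worst-case mean squared error $\operatorname{bias}(w)^2/4+\|w\|_2^2$. Over a convex class, the minimax affine risk is at most $5/4$ of the minimax risk (Donoho, 1994). So the minimum above is at most five times the minimax risk given the points.

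**Theorem 4.5 (Convex classes).** Let Assumptions 3.1 and 3.2 hold. For all query distributions and every $n$ with $K_{HF}\ge n^2$, Algorithm 2 satisfies
$$\mathbb E|\hat v-v^\pi|\le C\sum_{h=1}^H\epsilon_{h,n}.$$

*Proof.* See Appendix B.

For the lower bound, take $H=1$, with $J$ equally likely states and two actions. The reference pair is an additional point. Let $\lambda=1/\sqrt2$, and let $\pi$ play the two actions with probabilities $1-\lambda$ and $\lambda$. In the model $\mathcal M_J$, queries are uniform on the $2J$ pairs, and the reward is any function into $[0,1]$ for which
$$(1-\lambda)\,r(j,1)+\lambda\,r(j,2)\quad\text{does not depend on }j.$$
Thus $\pi$ has the same unknown value in every state, which is a linear constraint.

**Theorem 4.6 (The exponent 2 is optimal).**

(i) For all $J$, $B>1$ and $\epsilon,\delta\in(0,1)$, the value in $\mathcal M_J$ can be estimated within $\epsilon$, robustly with confidence $1-\delta$, from $n\le CB^2\sqrt J/(\epsilon^2\delta)$ rewards.

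(ii) For every integer $k\ge1$ there are $\epsilon_k,c_k>0$, independent of $J$, with the following property. If $K_{HF}\le c_kJ^{k/(k+1)}$, every preference-based estimator has
$$\sup_{\theta\in\mathcal M_J}\mathbb P_\theta\big(|\hat v-v^\pi|>\epsilon_k\big)\ge3/8.$$

*Proof.* See Appendix C.

Fix $k$ and small $\epsilon,\delta$, and let $J\to\infty$. Then $n=O(\sqrt J)$ rewards suffice, while order $n^{2k/(k+1)}$ preferences are necessary. The weights used for (i) also give $\epsilon_{1,n}\le\epsilon$ at $n=O(\sqrt J/\epsilon^2)$. Hence the exponent in Theorems 4.3 and 4.5 cannot be reduced, even if a larger constant loss of accuracy is allowed.

**(I) The reward need not be learnable.** No complexity measure of $\mathcal M$ appears in Theorems 4.3 and 4.4. They apply to networks of any size and to classes of infinite entropy.

**(II) Robustness cannot be dropped.** In $\mathcal M_J$ with exactly uniform queries, importance sampling needs $O(B^2/(\epsilon^2\delta))$ rewards for every $J$. The number of preferences needed grows without bound. This is the special advantage of a known design described by Robins and Ritov (1997).

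**(III) Small classes do better.** Let $\mathcal R$ be an $\alpha$-Hölder ball on a compact $d$-manifold, with $\alpha\ne d/2$. Its supremum-norm entropy at scale $u$ is $O(u^{-d/\alpha})$. Take $g=dq^\pi/d\eta$ in inequality (8) of Appendix B and apply Dudley's entropy bound. The error of Algorithm 2 at one step is then
$$O\Big(\sqrt{1+\chi^2(q^\pi,\eta)}\;K_{HF}^{-\min\{1/2,\;\alpha/d\}}\Big).$$
For reward dimension $d$, the exponent in Li et al. (2024) is $\alpha/(2\alpha+2d)$.

## 5 Proof Sketch

**Proof outline for Theorems 4.3 and 4.4.** Let $r$ be the true reward and $r'$ a posterior draw. The observed preferences are a valid sample from either one. Write
$$\sigma(r)-\sigma(r')=m\cdot(r-r'),\qquad m_0\le m\le1/4.$$
The difference between two preference laws is thus a difference between two numeric laws, under a query distribution reweighted by $m$.

We use this to build one numeric dataset from a few observed preferences, mixed with filler that is symmetric in $r$ and $r'$. The filler depends on the data, but its labels carry only $O(n)$ nats. They therefore carry $O(n^2/K_{HF})$ nats about $n$ randomly chosen observations. When this is small, the dataset looks like a numeric sample from $r$, and also like one from $r'$. The reward-based procedure must be right about both, so the two values are close. For small $B$ we pass from $r$ to $r'$ in $L$ such moves.

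**Proof outline for Theorem 4.5.** We average the optimal numeric weights over all $n$-subsets of the queries. Once $K_{HF}\ge n^2$, the averaged weights are close in $\ell_1$ to the values of a fixed function $g$. This forces $g\mathcal F$ to have small Rademacher complexity, which controls the error caused by the nonlinear link.

**Proof outline for Theorem 4.6.** A numeric learner only needs to see both actions of some states, which happens after about $\sqrt J$ samples. We construct two priors with different values that agree on every connected group of at most $k$ queries. Larger groups appear only after about $J^{k/(k+1)}$ queries.

## 6 Conclusion

Over arbitrary models, the worst-case price of replacing noisy rewards by offline preferences has exponent exactly $2$. The general upper bound is statistical, and we give an explicit prior-free estimator only for convex classes. We do not claim that the dependence on $H$ and $\delta$ is optimal. Our upper and lower bounds also leave a factor $n^{o(1)}$ between them.

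## A Proofs for Theorems 4.3 and 4.4

Write $N=K_{HF}$. Let
$$\hat P_h=\frac1N\sum_{i:\,O_{h,i}\ne\bot}\delta_{O_{h,i}},$$
and let $\hat\mu_h$ be its marginal on $\mathcal X$. For a measure $\nu$ on $\mathcal X$ and a function $c(x,y)\ge0$, write $\nu c$ for the measure $\nu(dx)\,c(x,y)$ on $\mathcal X\times\{\pm1\}$.

Let $Q=(Q_h)_h$ be possibly random measures on $\mathcal X\times\{\pm1\}$, each of mass at most one. We write $[Q]$ for the dataset of $n$ conditionally independent draws from each $Q_h$. A draw $(x,y)$ is recorded as $(x,By)$. The missing mass is recorded as $(x_h^f,\pm B)$ with a fair sign, which is a valid reward observation by Assumption 3.1. From now on we omit $h$, and all operations act on every step at once.

**Lemma A.1 (Replacing data by fresh draws).** Let the $O_{h,i}$ be independent with laws $P_h$. Fix $\gamma\in(0,1)$ and a nonrandom Markov kernel $\mathsf K$ on $\mathcal X\times\{\pm1\}$. Let $c\ge0$ be a random function with $c(x,1)+c(x,-1)\le1-\gamma$, and let $W$ take at most $e^b$ values. Both $c$ and $W$ may depend arbitrarily on the observations. Then
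$$\mathrm{TV}\Big(\big(W,[\gamma\hat P\mathsf K+\hat\mu c]\big),\ \big(W,[\gamma P\mathsf K+\hat\mu c]\big)\Big)\le\tau_b:=2\sqrt{\frac{n(Hn+b)}N}.$$

*Proof.* We may assume $\tau_b\le1$, so $N\ge4Hn^2$.

Generate each of the $Hn$ entries of the first dataset as follows. Pick a uniform index $i$ within the entry's step. With probability $\gamma$ the entry is *plain*: apply $\mathsf K$ to $O_i$, leaving $\bot$ unchanged. Otherwise the entry is *marked*. If $O_i$ has location $x$, its mark is $y$ with probability $c(x,y)/(1-\gamma)$, and the entry is then $(x,y)$. In all remaining cases the mark and the entry are $\bot$. An entry $\bot$ stands for missing mass. The second dataset is generated in the same way, except that plain entries use fresh observations.

The probability that some index repeats within a step is at most $Hn^2/(2N)\le\tau_b/8$. Condition on no repetition, on which entries are plain, and on the indices $A$ of the marked entries. These choices are independent of $(O,c,W)$. Let $M$ be the list of marks. The plain indices are uniform among lists of distinct unused indices, and are independent of $(O,W,M)$.

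Put $t=\lfloor N/n\rfloor-1\ge N/(2n)$. Choose $t$ disjoint candidate lists $I_1,\dots,I_t$ of plain indices uniformly at random. Each has the correct law. Given the lists, the blocks $O_A,O_{I_1},\dots,O_{I_t}$ are independent. By Lemma D.2,
$$\sum_{j=1}^tI\big(O_{I_j};\,W,M,O_A\big)\le I\big(O_{I_1},\dots,O_{I_t};\,W,M\,\big|\,O_A\big)\le b+Hn\log3.$$
Apply Pinsker's inequality to each term and average, using Jensen's inequality. Replacing the plain observations by independent copies changes their joint law with $(W,M,O_A)$ by at most
$$\sqrt{\frac{b+Hn\log3}{2t}}\le\sqrt{\frac{1.1\,n(Hn+b)}N}\le0.53\,\tau_b$$
in total variation. Both datasets are obtained from these variables by the same randomized map. Adding the repetition probability proves the lemma. ∎

### Proof of Theorem 4.3

Fix a finitely supported prior. Draw $\theta$ from it, draw the data from $\theta$, and draw $\theta'$ from the posterior. The joint law is unchanged when $\theta$ and $\theta'$ are exchanged. Primes denote quantities belonging to $\theta'$.

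Given $(\theta,\mathcal D)$, the observations are independent with law $P$. Given $(\theta',\mathcal D)$, they are independent with law $P'$. So Lemma A.1 applies under either conditioning.

Round the values $v,v'$ of $\pi$ to the nearest points $\bar v,\bar v'$ of a grid with mesh $\epsilon/2$. At most $4H/\epsilon$ grid points are needed. Put $b=\log(4H/\epsilon)$, $\tau=\tau_b$ and $W=(\bar v,\bar v')$. Under either conditioning, $W$ takes at most $e^b$ values. Write $Z\approx Z'$ when the laws of $(\mathcal D,W,Z)$ and $(\mathcal D,W,Z')$ are within $\tau$ in total variation.

**Step (i): a common filler.** Define
$$m(x)=\int_0^1\sigma'\big(r(x)+u(r'(x)-r(x))\big)\,du\in[m_0,\tfrac14].$$
Put $p(x,y)=\sigma(y\,r(x))$ and $\rho(x,y)=(B+y\,r(x))/(2B)$, and define $p',\rho'$ likewise from $r'$. Thus $\rho$ is the law of the sign of a numeric reward. For both signs,
$$p-p'=m\,y\,(r-r')=2Bm\,(\rho-\rho').$$
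Let $\gamma=2/(BL)<1/3$. For $0\le l\le L$ put
$$g_l=4m\Big(\rho+\frac lL(\rho'-\rho)\Big).$$
Then $g_l-g_{l+1}=\gamma(p-p')$. For $l<L$ we can therefore define
$$c_l=g_l-\gamma p=g_{l+1}-\gamma p'.\tag{3}$$
Since $L(B-1)\ge6>1/m_0$, we have $g_l\ge2m_0(B-1)/B\ge\gamma$. Hence $c_l\ge0$. Also $\sum_yc_l(x,y)=4m(x)-\gamma\le1-\gamma$.

**Step (ii): moving from $r$ to $r'$.** Condition on $(\theta,\mathcal D)$. Let $\mathsf K$ keep $x$ and redraw $y$ from $p(x,\cdot)$. Then $\hat P\mathsf K=\hat\mu p$, and $P\mathsf K=P$ by (2). Apply Lemma A.1 first with this kernel and then with the identity kernel:
$$[\hat\mu g_l]=[\gamma\hat\mu p+\hat\mu c_l]\approx[\gamma P+\hat\mu c_l]\approx[\gamma\hat P+\hat\mu c_l].\tag{4}$$
Now condition on $(\theta',\mathcal D)$ and use the second expression in (3):
$$[\hat\mu g_{l+1}]=[\gamma\hat\mu p'+\hat\mu c_l]\approx[\gamma P'+\hat\mu c_l]\approx[\gamma\hat P+\hat\mu c_l].\tag{5}$$
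The last terms of (4) and (5) coincide. So $4L$ applications of the lemma lead from $[\hat\mu g_0]$ to $[\hat\mu g_L]$.

**Step (iii): restoring coverage.** Condition on $(\theta,\mathcal D)$. Apply Lemma A.1 with mixing weight $4m_0$, with the kernel that redraws $y$ from $\rho(x,\cdot)$, and with $c=4(m-m_0)\rho$. This is allowed because $\sum_yc\le1-4m_0$. We obtain
$$[\hat\mu g_0]\approx Z:=\big[\big(4m_0\,\mu+4(m-m_0)\,\hat\mu\big)\rho\big].\tag{6}$$
Given $\theta$, $\theta'$ and the data, $Z$ is a numeric dataset for the reward $r$, as in Definition 4.2. Its query distribution is at least $4m_0\mu\ge\frac85m_0\eta\ge\eta/4$. The reward-based procedure $\mathsf A$ therefore satisfies
$$\mathbb P\big(|\mathsf A(\mathcal D,Z)-\bar v|>5\epsilon/4\big)\le\delta.$$
In the same way, $[\hat\mu g_L]\approx Z'$ for a dataset $Z'$ with
$$\mathbb P\big(|\mathsf A(\mathcal D,Z')-\bar v'|>5\epsilon/4\big)\le\delta.$$

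**Step (iv): conclusion.** The laws of $(\mathcal D,W,Z)$ and $(\mathcal D,W,Z')$ are within $(4L+2)\tau\le6L\tau$. So, with probability at least $1-2\delta-6L\tau$, the number $\mathsf A(\mathcal D,Z)$ is within $5\epsilon/4$ of both $\bar v$ and $\bar v'$. On this event $|v-v'|\le3\epsilon$. This is the bound for Algorithm 1.

The loss $\mathbf 1\{|a-v|>3\epsilon\}$ is lower semicontinuous in $a\in[0,H]$. Lemma D.1 gives the bound uniformly over $\mathcal M$. ∎

### Proof of Theorem 4.4

Use the same construction. Since $B\ge7$, we have $L=1$. Put $\tilde Z=[\gamma\hat P+\hat\mu c_0]$, and apply Lemma A.1 with constant $W$ and $b=0$.

The three comparisons in (4) and (6) all hold conditionally on $(\theta,\mathcal D)$. So the laws of $(\theta,\mathcal D,\tilde Z)$ and $(\theta,\mathcal D,Z)$ are within $3\tau_0$. The same holds for $\theta'$ and $Z'$, with the same $\tilde Z$. Hence $u=\mathsf A(\mathcal D,\tilde Z)$ meets the goal for both instances with probability at least $1-2\delta-6\tau_0=1-\delta'$.

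In case (i), on this event, the values in $\theta'$ are all within $2\epsilon$ of those in $\theta$. In case (ii), write $v_\theta(\pi)$ for the value of $\pi$ in $\theta$. On this event,
$$v_\theta(\pi_{\theta'})\ge u_{\pi_{\theta'}}\ge v_{\theta'}(\pi_{\theta'})-\epsilon\ge v_{\theta'}(\pi_\theta)-\epsilon\ge u_{\pi_\theta}-\epsilon\ge v_\theta(\pi_\theta)-2\epsilon.$$
So reporting the values of $\theta'$, or its best policy, has Bayes risk at most $\delta'$. Apply Lemma D.1 with action space $[0,H]^\Pi$ or $\Pi$. ∎

**Remark A.2 (Query distributions fixed in advance).** Suppose $\mathsf A$ is only guaranteed when $\eta'$ is independent of its transition data. Let $\mathcal D$ consist of $t$ independent copies of those data, and give $\mathsf A$ a uniformly chosen copy.

Given $\theta$, the dataset $Z$ depends on $\mathcal D$ only through its marks, so $I(\mathcal D;Z\mid\theta)\le Hn\log3$. By Lemma D.2 and Pinsker's inequality, the chosen copy is within $\sqrt{Hn/t}$ of being independent of $Z$ given $\theta$. Both theorems then hold with $\delta$ replaced by $\delta+\sqrt{Hn/t}$.

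## B Proof for Theorem 4.5

Fix a step. Write $N=K_{HF}$, $\epsilon=\epsilon_{h,n}$ and $Tf=\int f\,dq^\pi$.

**Step (i): the error is controlled by $\Psi$.** Condition on which observations differ from $\bot$ and on their locations. Then $w$ is fixed, and the variables $\zeta_i=Y_i-\sigma(r(x_i))$ are independent, centered and bounded by one.

Put $f=\hat r-r\in\mathcal F$, and use a subscript $i$ for evaluation at $x_i$. The error equals
$$\Big(Tf-\sum_iw_if_i\Big)+\sum_i\frac{w_i\zeta_i}{\sigma'(\hat r_i)}+\sum_iw_i\Big(f_i+\frac{\sigma(r_i)-\sigma(\hat r_i)}{\sigma'(\hat r_i)}\Big).$$
The first term is at most $\operatorname{bias}(w)$ in absolute value.

In the second term, write $1/\sigma'(\hat r_i)=1/\sigma'(r_i)+\varphi_i(f_i)$. Each $\varphi_i$ vanishes at zero and is $C$-Lipschitz on $[-1,1]$. By Lemma D.3, the expected absolute value of this term is at most $C\|w\|_2+C\operatorname{Rad}(w)$.

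By Taylor's theorem, the third term is at most $C\sum_i|w_i|f_i^2$ in absolute value. The log-likelihood has second derivative at most $-m_0$ on $[0,1]$, so optimality of $\hat r$ gives
$$\frac{m_0}2\sum_i|w_i|f_i^2\le\sum_i|w_i|\zeta_if_i.$$
By Lemma D.3, the right side has expectation at most $C\operatorname{Rad}(w)$. Altogether,
$$\mathbb E|\text{error}|\le C\,\mathbb E\min_w\Psi(w).\tag{7}$$

**Step (ii): weights given by a function.** Let $x_1,\dots,x_N$ now be the first candidates of all the queries. They are i.i.d. from $\eta$. For $g\in L^2(\eta)$ put
$$\mathfrak R(g)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\xi_ig(x_i)f(x_i).$$
Consider the weights $w_i=\mathbf 1\{O_i\ne\bot\}\,g(x_i)/(N\beta(x_i))$. Since $\beta\ge2/5$, we have $\mathbb E\|w\|_2\le C\|g\|_{L^2(\eta)}/\sqrt N$, and contraction gives $\mathbb E\operatorname{Rad}(w)\le C\,\mathfrak R(g)$. Also $\mathbb E\sum_iw_if(x_i)=\int gf\,d\eta$. Symmetrization and (7) yield
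$$\mathbb E|\text{error}|\le C\Big(\sup_{f\in\mathcal F}\Big|Tf-\int gf\,d\eta\Big|+\frac{\|g\|_{L^2(\eta)}}{\sqrt N}+\mathfrak R(g)\Big).\tag{8}$$

**Step (iii): a good function exists when $N\ge n^2$.** Let $w^*(x_1,\dots,x_n)$ be the minimizer in the definition of $\epsilon$. It is unique by strict convexity, and hence equivariant under permutations. In particular $\mathbb E(w_1^*)^2\le\epsilon^2/n$. Define
$$g(x)=n\,\mathbb E[w_1^*\mid x_1=x],\qquad U_i=\binom Nn^{-1}\sum_{S\ni i,\ |S|=n}w_i^*(x_S),$$
where $w_i^*(x_S)$ is the weight that the subsample $S$ gives to $x_i$. Then $\|g\|_{L^2(\eta)}\le\sqrt n\,\epsilon$. Since the bias is convex in the weights, $\mathbb E\operatorname{bias}(U)\le\epsilon$.

Given $x_i$, the variable $U_i$ has mean $g(x_i)/N$. It is $n/N$ times a U-statistic of order $n-1$ in the other $N-1$ points. By Lemma D.4,
$$\mathbb E\big(U_i-g(x_i)/N\big)^2\le(n/N)^3\,\epsilon^2/n.$$
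Summing the square roots gives
$$\mathbb E\sum_{i=1}^N\big|U_i-g(x_i)/N\big|\le\frac{n\epsilon}{\sqrt N}\le\epsilon.$$
Functions in $\mathcal F$ are bounded by one, so
$$\mathbb E\sup_{f\in\mathcal F}\Big|Tf-\frac1N\sum_{i=1}^Ng(x_i)f(x_i)\Big|\le2\epsilon.$$
By Jensen's inequality, $\sup_f|Tf-\int gf\,d\eta|\le2\epsilon$. The centered empirical process of $g\mathcal F$ therefore has expected supremum at most $4\epsilon$. Desymmetrization (Lemma D.3) gives
$$\mathfrak R(g)\le8\epsilon+\frac{\sup_f|\int gf\,d\eta|}{\sqrt N}\le8\epsilon+\sqrt{n/N}\,\epsilon\le9\epsilon.$$
Substitute these bounds in (8) and sum over the steps. ∎

## C Proof for Theorem 4.6

**Step (i): numeric rewards.** If $\eta'\ge\eta/4$, each of the $2J$ pairs has probability at least $1/(8J)$. By the birthday bound, a batch of $C\sqrt J$ draws contains both actions of some state with probability at least $1/2$.

From each such batch, select one matching pair using the locations alone, and compute $(1-\lambda)R+\lambda R'$ from its two rewards. Given the locations, these numbers are independent, have mean $v^\pi$, and have variance at most $B^2$. Output their average.

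With $t$ batches, Chebyshev's inequality shows that at least $t/4$ contain a match, except with probability $4/t$. The error then exceeds $\epsilon$ with probability at most $4B^2/(t\epsilon^2)$. Taking $t=\lceil8B^2/(\epsilon^2\delta)\rceil$ proves (i).

**Step (ii): a family of priors.** Let $U\subset[-1/3,1/3]$ be finite, let $a$ be a probability vector on $U$ with positive entries, and let $v\in(1/3,2/3)$. Draw $u_1,\dots,u_J$ independently from $a$ and set
$$r(j,1)=v+\lambda u_j,\qquad r(j,2)=v-(1-\lambda)u_j.$$
This reward belongs to $\mathcal M_J$ and gives $\pi$ the value $v$. Let $\omega$ be the law, for $u\sim a$, of
$$z(u,v)=\big(e^{v+\lambda u},\,e^{v-(1-\lambda)u}\big).$$

Regard a query as an edge, possibly a loop, between the states of its two candidates. A *pattern* is a connected set of at most $k$ queries, with their actions and answers, up to renaming the states. There are finitely many patterns, and their list does not depend on $J$.

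Consider a pattern on $l$ states. Given its queries, its answers have prior probability
$$\Phi_F(a,v)=\int F\,d\omega^{\otimes l},$$
where $F$ is a product of choice probabilities. Thus $F$ is a rational function with no poles at positive arguments. The derivative of $\Phi_F$ along a perturbation $\dot\omega$ is $\int\psi_F\,d\dot\omega$. Here $\psi_F(z)$ is obtained by fixing one argument of $F$ at $z$, integrating the others against $\omega$, and summing over the $l$ choices. Because $\omega$ has finite support, $\psi_F$ is rational.

**Step (iii): two priors that agree on all patterns.** Let $\Phi=(\Phi_F)_F$. Among all $(U,a,v)$, choose one at which the differential of $(a,v)\mapsto(\Phi,v)$ has the largest rank. The rank is then constant on a neighborhood $\mathcal O$ of $(a,v)$. We claim that at no point of $\mathcal O$ is $dv$ a linear combination of the $d\Phi_F$.

Suppose that $dv=\sum_Fe_F\,d\Phi_F$ at some point of $\mathcal O$, and put $\psi=\sum_Fe_F\psi_F$. Add any $u\in[-1/3,1/3]$ to $U$ with weight zero. This cannot raise the rank, because the rank would then also be larger at a small positive weight, contradicting maximality. So the new column of the differential lies in the span of the old columns, and the relation also holds in the direction $\delta_u-a$. In that direction $dv=0$. Hence
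$$\psi(z(u,v))=\int\psi\,d\omega\qquad\text{for all }|u|\le1/3.$$

Along this curve, the monomial $z_1^iz_2^j$ is a nonzero multiple of $e^{(i\lambda-j(1-\lambda))u}$. These exponents are distinct because $\lambda$ is irrational. So no nonzero polynomial vanishes on the curve, and the rational function $\psi$ is constant. In the direction of $v$, the relation now reads
$$1=\sum_{u\in U}a_u\,\nabla\psi(z(u,v))\cdot\partial_vz(u,v)=0.$$
This contradiction proves the claim.

It follows that $d\Phi$ has constant rank on $\mathcal O$, and that $dv$ is not identically zero on its kernel. By the constant rank theorem, $v$ is not constant on a level set of $\Phi$. So there are $(a_0,v_0)$ and $(a_1,v_1)$ with the same $\Phi$ and with $v_0\ne v_1$. Put $\epsilon_k=|v_0-v_1|/3$.

**Step (iv): large components are rare.** A component with more than $k$ queries contains an ordered list of $k+1$ queries in which each, after the first, shares a state with an earlier one. Each such coincidence has conditional probability at most $4k/J$. The probability of a large component is therefore at most
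$$K_{HF}^{\,k+1}(4k/J)^k.$$
This is at most $1/4$ when $K_{HF}\le c_kJ^{k/(k+1)}$ for a suitable $c_k>0$.

Given the queries, the answers in different components are independent under either prior. If every component has at most $k$ queries, Step (iii) shows that the answers have the same law under both priors. The two data laws are thus within $1/4$ in total variation.

The events $|\hat v-v_0|\le\epsilon_k$ and $|\hat v-v_1|\le\epsilon_k$ are disjoint. So the two failure probabilities sum to at least $3/4$, and one of them is at least $3/8$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Minimax theorem; Le Cam, 1986; Strasser, 1985).** Consider a dominated experiment with a compact metric action space and a bounded loss that is lower semicontinuous in the action. Suppose that for every finitely supported prior, some randomized rule has Bayes risk at most $\varrho$. Then one randomized rule has risk at most $\varrho$ at every parameter.

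**Lemma D.2.** If $X_1,\dots,X_t$ are independent, then $\sum_jI(X_j;Y)\le I(X_1,\dots,X_t;Y)$.

*Proof.* Independence gives $I(X_j;Y\mid X_{<j})=I(X_j;Y,X_{<j})\ge I(X_j;Y)$. Sum over $j$ and use the chain rule. ∎

**Lemma D.3 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** For independent centered processes $X_i(f)$,
$$\tfrac12\,\mathbb E\sup_f\Big|\sum_i\xi_iX_i(f)\Big|\le\mathbb E\sup_f\Big|\sum_iX_i(f)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\xi_iX_i(f)\Big|.$$
For a bounded set of vectors $t$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
$$\mathbb E\sup_t\Big|\sum_i\xi_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum_i\xi_it_i\Big|.$$

**Lemma D.4 (Hoeffding, 1948).** A U-statistic of order $k$ in $N$ i.i.d. variables has variance at most $k/N$ times the variance of its symmetric kernel.
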